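\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{\bf A Short Proof of Consistency for\\ Factor-Adjusted Regularized Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Fan, Ke and Wang on
factor-adjusted regularized model selection (FarmSelect). These theorems give
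support recovery, $L^1$, $L^2$ and $L^\infty$ error bounds and sign consistency,
first for a general convex loss and then for generalized linear models with
estimated factors. We minimize the penalized loss over the set of vectors that
already satisfy the conclusion. A Newton step from the constrained minimizer stays
in this set, which forces the step to be zero. All three error bounds then hold by
construction. No preliminary localization, fixed point theorem or perturbation
bound for inverse matrices is needed. Both theorems follow from one lemma, with
smaller constants and a wider range of the tuning parameter.
\end{abstract}

\noindent{\it Key words:} Model selection consistency; Regularized $M$-estimator;
Irrepresentable condition; Factor model; Newton step.

\section{Introduction}

Deciding which covariates belong in a regression is a basic task in high
dimensional statistics and econometrics. The LASSO \citep{Tib96} does so
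consistently under the {\it irrepresentable condition}, which limits the
correlation between active and inactive covariates; see \cite{MB06}, \cite{ZY06}
and \cite{Wai09}. Covariates driven by common factors tend to violate this
condition. The FarmSelect procedure of \cite{FKW} therefore regresses on
estimated factors and idiosyncratic components instead. Its analysis rests on two
deterministic results, Theorem 4.1 of that paper for a general convex loss and
Theorem 4.2 for generalized linear models with estimated
factors.\footnote{All numbers attached to \cite{FKW} refer to the arXiv version.}

For a nonquadratic loss, the obstacle is a circularity. The Hessian is controlled
only near the true parameter, and one needs the Hessian to show that the estimator
is near the true parameter. The literature breaks the circle in two main ways. The
first is to restrict the problem to the true support and localize its solution in
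$L^2$ by strong convexity, as in \cite{LST15} and \cite{LSRC15}. Their general
theorems bound the $L^2$ error only. \cite{FKW} take this route and then give
further arguments for the $L^\infty$ and $L^1$ errors. They also carry their
conditions on the inverse Hessian over from the true factors to the estimated
ones. In all, they use six lemmas and a corollary. The second way is to apply a
topological existence theorem on a cube. \cite{RWRY11} use Brouwer's theorem for
the graphical LASSO, and \cite{FL11} use Miranda's theorem for generalized linear
models.

This paper avoids the circle by imposing the desired error bounds as constraints.
The constrained problem has a solution by compactness, and the Hessian is
controlled on the whole feasible set. Testing the first-order optimality condition
at a single point, the Newton update, shows that the solution is stationary on the
true support. This one step replaces the localization and the three error
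estimates. Moreover, the Newton update may be formed with any matrix close to the
Hessian. For FarmSelect we form it with the Hessian of the true factors, so there
is no condition to carry over to the estimated design.

The ingredients have precedents. That a Newton-type map preserves an $L^\infty$
ball is the central estimate of \cite{RWRY11}, whose argument is the closest to
ours. A fixed reference matrix in place of the Hessian appears in the contraction
argument for smooth estimating equations of \citet[Theorem 2.1]{Kuc18}, who follows
\cite{YJ98}. The principle that a constrained critical point on an invariant convex
set is an unconstrained one is known in the calculus of variations; see
\cite{Moa17}. Our treatment of the inactive coordinates is the usual primal-dual
witness computation of \cite{Wai09}. What we add is the application of that
principle to the set cut out by the three error bounds, and the reduction of both
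theorems to the resulting lemma. We have not seen this argument in the model
selection literature.

Section 2 fixes the setting. Section 3 explains the method and states the key
lemma. Section 4 states the two theorems, with the numbering and constants of
\cite{FKW}. Complete proofs are in the appendices.

We use the following notation. Write $[p]=\{1,\dots,p\}$. Index sets in subscripts
select subvectors and submatrices, also of gradients and Hessians, and a dot
selects all rows. For $\ell\in\{1,2,\infty\}$, $\|\cdot\|_\ell$ is the vector norm
or the induced matrix norm, and $\|\cdot\|_{\max}$ is the largest absolute entry.
Empty arrays have norm zero, and $m^{1/\infty}=1$ for all $m\ge0$. Since an induced
norm dominates every eigenvalue in absolute value,
\begin{equation}\label{sym}
\|N\|_2\le\|N\|_1=\|N\|_\infty\qquad\text{for every symmetric matrix }N.
\end{equation}

\section{Problem Setup}

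\subsection{Regularized $M$-estimator}

Let $L_n\in C^2(\R^{p+K})$ be convex. For $\lambda>0$, the estimator $\hat\theta$
minimizes
\begin{equation}\label{obj}
L_\lambda(\theta)=L_n(\theta)+\lambda\|\theta_{[p]}\|_1
\end{equation}
over $\R^{p+K}$, and $\hat\beta=\hat\theta_{[p]}$. Given a target $\theta^*$ with
$\beta^*=\theta^*_{[p]}$, put
\[
S_1=\supp(\beta^*),\qquad S_2=[p]\setminus S_1,\qquad
S=S_1\cup\{p+1,\dots,p+K\},
\]
\[
g=\nabla L_n(\theta^*),\qquad \eps=\|g\|_\infty,\qquad
\beta_{\min}=\min_{j\in S_1}|\beta_j^*|.
\]
Thus $S$ is the support of $\theta^*$ with the unpenalized coordinates always
counted as active. This convention is implicit in \cite{FKW}, and
Remark \ref{rem-S} shows that their theorems require it.

\subsection{Approximate factor model}\label{sec-factor}

Suppose the design matrix $X\in\R^{n\times(p-1)}$, with rows $x_t^T$, has the form
$X=FB^T+U$. Here $F\in\R^{n\times K}$ holds the latent factors, $B$ the loadings and
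$U$ the idiosyncratic components. From estimates $\hat F$ and $\hat B$ one forms
$\hat U=X-\hat F\hat B^T$. The true and estimated augmented designs are
\[
W=(\mathbf 1_n,U,F),\qquad \hat W=(\mathbf 1_n,\hat U,\hat F).
\]
Consider a generalized linear model with responses $y_t$, cumulant function $b$
and true linear predictors $a_t=(1,x_t^T)\beta^*$. FarmSelect minimizes
\begin{equation}\label{farm}
\frac1n\sum_{t=1}^n\big[-y_t\hat w_t^T\theta+b(\hat w_t^T\theta)\big]
+\lambda\|\theta_{[p]}\|_1,
\end{equation}
where $\hat w_t^T$ is the $t$th row of $\hat W$, and reports the first $p$
coordinates $\hat\beta$ of the solution. With $\hat B_0=(\mathbf 0_K,\hat B^T)^T$,
the definition of $\hat U$ gives the exact identity
\begin{equation}\label{exact}
\hat W\begin{pmatrix}\beta^*\\ \hat B_0^T\beta^*\end{pmatrix}
=(\mathbf 1_n,X)\beta^*=(a_1,\dots,a_n)^T.
\end{equation}

\section{Error bounds as constraints}

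\subsection{Methodology}

Given $\kappa_2\ge\kappa_\infty>0$, set $\kappa_1=\kappa_\infty$ and
\[
r_\ell=\frac{3}{5\kappa_\ell}\big(\|g_S\|_\ell+\lambda|S_1|^{1/\ell}\big),
\qquad \ell=1,2,\infty.
\]
The goal is to show that $\hat\theta$ belongs to
\[
\cC=\big\{\theta\in\R^{p+K}:\ \theta_{S_2}=0\ \text{ and }\
\|\theta-\theta^*\|_\ell\le r_\ell\ \text{ for }\ell=1,2,\infty\big\}.
\]
We minimize $L_\lambda$ over $\cC$. At the minimizer, some subgradient $\xi$ in the
variables $\theta_S$ has a nonnegative inner product with every feasible
direction. If $Q_{SS}$ is positive definite, the Newton direction $-Q_{SS}^{-1}\xi$
has a negative inner product with $\xi$ unless $\xi=0$. Stationarity therefore
follows once this direction is known to be feasible. The lemma below, proved in
Appendix \ref{app-A}, gives conditions for this.

\begin{lem}\label{key}
Let $\tau\in(0,1]$, and let $Q$ be a symmetric positive semidefinite matrix of order
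$p+K$ such that $Q_{SS}$ is invertible and
\begin{equation}\label{Qcond}
\|Q_{SS}^{-1}\|_\ell\le\frac1{2\kappa_\ell}\quad(\ell=2,\infty),\qquad
\|Q_{S_2S}Q_{SS}^{-1}\|_\infty\le1-\tau.
\end{equation}
Suppose that $\lambda>4\eps/\tau$ and
\begin{equation}\label{close}
\|\nabla^2_{\cdot S}L_n(\theta)-Q_{\cdot S}\|_\infty\le\frac{\kappa_\infty\tau}{3}
\qquad\text{for all }\theta\in\cC.
\end{equation}
Then $L_\lambda$ has exactly one minimizer over $\R^{p+K}$, and it lies in $\cC$.
\end{lem}

To check (\ref{close}) one needs the size of $\cC$. The condition
$\lambda>4\eps/\tau$ gives $\eps<\lambda/4$, and hence
\begin{equation}\label{radius}
r_\ell\le\frac{3(\eps+\lambda)|S|^{1/\ell}}{5\kappa_\ell}
\le\frac{3\lambda|S|^{1/\ell}}{4\kappa_\ell}.
\end{equation}

\subsection{Example: sparse linear model}

For least squares the Hessian is a constant matrix $Q$. At a vector $\theta$
supported in $S$, the subgradients in $\theta_S$ are
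$\xi=g_S+Q_{SS}(\theta-\theta^*)_S+\lambda z$, where $z$ is a subgradient of
$\|\theta_{S_1}\|_1$. The Newton update is
\[
\theta_S-Q_{SS}^{-1}\xi=\theta_S^*-Q_{SS}^{-1}(g_S+\lambda z).
\]
Under (\ref{Qcond}), its distance from $\theta_S^*$ in the $\ell$-norm is at most
$5r_\ell/6$, whatever the starting point. For a general loss, the remaining sixth of
each radius absorbs the variation of the Hessian.

\section{Theoretical results}\label{theory}

\subsection{General results}

We begin with the estimator defined by (\ref{obj}). The assumptions here and in the
next subsection are those of \cite{FKW}.

\begin{ass}[Smoothness]\label{A1}
For some $A,M>0$, every $\theta$ supported in $S$ with $\|\theta-\theta^*\|_2\le A$
satisfies
$\|\nabla^2_{\cdot S}L_n(\theta)-\nabla^2_{\cdot S}L_n(\theta^*)\|_\infty
\le M\|\theta-\theta^*\|_2$.
\end{ass}

\begin{ass}[Restricted strong convexity]\label{A2}
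The bound $\|[\nabla^2_{SS}L_n(\theta^*)]^{-1}\|_\ell\le1/(2\kappa_\ell)$ holds for
$\ell=2,\infty$, where $\kappa_2>\kappa_\infty>0$.
\end{ass}

\begin{ass}[Irrepresentable condition]\label{A3}
There is $\tau\in(0,1)$ with
$\|\nabla^2_{S_2S}L_n(\theta^*)[\nabla^2_{SS}L_n(\theta^*)]^{-1}\|_\infty\le1-\tau$.
\end{ass}

\begin{thm}[\citealp{FKW}]\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, and write
$\rho=\min\{A,\kappa_\infty\tau/(3M)\}$.

(i) \textbf{Error bounds.} Whenever
\begin{equation}\label{range1}
\frac{7\eps}{\tau}<\lambda<\frac{\kappa_2\rho}{4\sqrt{|S|}},
\end{equation}
the minimizer $\hat\theta$ exists, is unique, is supported in $S$, and satisfies
\begin{align*}
\|\hat\theta-\theta^*\|_\infty&\le\frac3{5\kappa_\infty}\big(\|g_S\|_\infty+\lambda\big),\\
\|\hat\theta-\theta^*\|_2&\le\frac2{\kappa_2}\big(\|g_S\|_2+\lambda\sqrt{|S_1|}\big),\\
\|\hat\theta-\theta^*\|_1&\le\min\Big\{\frac3{5\kappa_\infty}\big(\|g_S\|_1+\lambda|S_1|\big),\
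\frac{2\sqrt{|S|}}{\kappa_2}\big(\|g_S\|_2+\lambda\sqrt{|S_1|}\big)\Big\}.
\end{align*}

(ii) \textbf{Sign consistency.} Suppose that some $C\ge5$ satisfies
\[
\beta_{\min}>\frac{C\eps}{\kappa_\infty\tau}\qquad\text{and}\qquad
\eps<\frac{\kappa_2\tau\rho}{7C\sqrt{|S|}}.
\]
Then $\sign(\hat\beta)=\sign(\beta^*)$ for every $\lambda$ with
$7\eps/\tau<\lambda<(5C/3-1)\eps/\tau$.
\end{thm}

\begin{rem}
The proof gives part (i) on the wider range
\begin{equation}\label{wide1}
\frac{4\eps}{\tau}<\lambda\le\frac{4\kappa_2\rho}{3\sqrt{|S|}},
\end{equation}
and with $3/5$ in place of the constant $2$ in the $L^2$ and $L^1$ bounds.
\end{rem}

\subsection{FarmSelect with approximate factor model}

We turn to the estimator defined by (\ref{farm}). The curvature conditions now
concern the unobserved design $W$, with rows $w_t^T$, although the estimator is
computed from $\hat W$.

\begin{ass}[Smoothness]\label{A4}
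The function $b$ is of class $C^3$, with $0\le b''\le M_2$ and $|b'''|\le M_3$ on $\R$.
\end{ass}

\begin{ass}[Restricted strong convexity and irrepresentable condition]\label{A5}
For some $\kappa_2>\kappa_\infty>0$ and $\tau\in(0,1)$, the oracle Hessian
$Q=n^{-1}\sum_{t=1}^nb''(a_t)w_tw_t^T$ satisfies
\[
\|Q_{SS}^{-1}\|_\ell\le\frac1{4\kappa_\ell}\quad(\ell=2,\infty),\qquad
\|Q_{S_2S}Q_{SS}^{-1}\|_\infty\le1-2\tau.
\]
\end{ass}

\begin{ass}[Estimation of factor model]\label{A6}
There are $M_0>0$ and an invertible $K\times K$ matrix $H_0$ such that, with
$H=\diag(I_p,H_0)$ and $\overline W=\hat WH$, both $\|W\|_{\max}$ and
$\|\overline W-W\|_{\max}$ are at most $M_0/2$, and
\[
\delta:=\max_{j\in[p+K]}\Big(\frac1n\sum_{t=1}^n|\overline w_{tj}-w_{tj}|^2\Big)^{1/2}
\le\frac{2\kappa_\infty\tau}{3M_0M_2|S|}.
\]
\end{ass}

\begin{thm}[\citealp{FKW}]\label{T2}
Let Assumptions \ref{A4}--\ref{A6} hold, and write
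\[
M=M_0^3M_3|S|^{3/2},\qquad
\eps=\Big\|\frac1n\sum_{t=1}^n[b'(a_t)-y_t]\,\overline w_t\Big\|_\infty.
\]
Upper bounds with $M$ in the denominator are read as $+\infty$ when $M=0$. Whenever
\begin{equation}\label{range2}
\frac{7\eps}{\tau}<\lambda<\frac{\kappa_2\kappa_\infty\tau}{12M\sqrt{|S|}},
\end{equation}
the objective (\ref{farm}) has a unique minimizer,
$\supp(\hat\beta)\subseteq\supp(\beta^*)$, and
\[
\|\hat\beta-\beta^*\|_\infty\le\frac{6\lambda}{5\kappa_\infty},\qquad
\|\hat\beta-\beta^*\|_2\le\frac{4\lambda\sqrt{|S|}}{\kappa_2},\qquad
\|\hat\beta-\beta^*\|_1\le\frac{6\lambda|S|}{5\kappa_\infty}.
\]
If some $C>7$ satisfies
\[
\beta_{\min}>\frac{6C\eps}{5\kappa_\infty\tau}\qquad\text{and}\qquad
\eps<\frac{\kappa_2\kappa_\infty\tau^2}{12CM\sqrt{|S|}},
\]
then $\sign(\hat\beta)=\sign(\beta^*)$ for every $\lambda$ with
$7\eps/\tau<\lambda<C\eps/\tau$.
\end{thm}

\begin{rem}
The proof gives the support inclusion and the error bounds on the wider range
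\begin{equation}\label{wide2}
\frac{2\eps}{\tau}<\lambda\le\frac{8\kappa_2\kappa_\infty\tau}{9M\sqrt{|S|}},
\end{equation}
and with $3/8$ in place of each of the constants $6/5$, $4$ and $6/5$. The
stochastic orders of $\delta$ and $\eps$ are the subject of separate results in
\cite{FKW}. They play no part in the proof of either theorem, and we do not
revisit them.
\end{rem}

\begin{rem}\label{rem-S}
\cite{FKW} write $S=\supp(\theta^*)$, which agrees with our definition when the last
$K$ coordinates of $\theta^*$ are nonzero. Their proof needs every coordinate outside
$S$ to be penalized, in order to apply their Lemma A.1. Without this, both theorems
fail. Take $n=p=2$, $K=1$, $b(z)=z^2/2$, $y=(1,1)^T$, $\theta^*=(1,0,0)^T$ and
\[
\hat W=W=\begin{pmatrix}1&1&1/2\\ 1&-1&1/2\end{pmatrix}.
\]
With $S=\{1\}$ and $S_2=\{2,3\}$, all six assumptions hold for $\kappa_2=\tau=1/4$ and
$\kappa_\infty=1/8$, and $\eps=0$. Yet $\hat\theta=(0,0,2)^T$ for every $\lambda>0$, so
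the error of $\hat\beta$ does not tend to zero with $\lambda$.
\end{rem}

\appendix

\section{Preliminary result and the key lemma}\label{app-A}

The only result we quote is the first-order condition of convex optimization
\citep[Theorems 23.8, 25.1 and 27.4]{Roc70}. Let $f,h:\R^m\to\R$ be convex, with $f$
differentiable, and let $\lambda>0$. If $\bar x$ minimizes $f+\lambda h$ over a convex
set, then $h$ has a subgradient $z$ at $\bar x$ such that
$(\nabla f(\bar x)+\lambda z)^T(x-\bar x)\ge0$ for every $x$ in the set.

\subsection*{Proof of Lemma \ref{key}}

The set $\cC$ is compact and convex and contains $\theta^*$. Let $\bar\theta$ minimize
$L_\lambda$ over $\cC$, and put $\Delta=(\bar\theta-\theta^*)_S$. By the first-order
condition in the variables $\theta_S$, the function
$\theta_S\mapsto\|\theta_{S_1}\|_1$ has a subgradient $z$ at $\bar\theta_S$ such that
$\xi=\nabla_SL_n(\bar\theta)+\lambda z$ satisfies
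\begin{equation}\label{VI}
\xi^T(\theta-\bar\theta)_S\ge0\qquad\text{for all }\theta\in\cC.
\end{equation}
The entries of $z$ lie in $[-1,1]$ and vanish off $S_1$, so
$\|g_S+\lambda z\|_\ell\le5\kappa_\ell r_\ell/3$. Integrating the Hessian along the
segment from $\theta^*$ to $\bar\theta$ gives
\begin{equation}\label{expand}
\nabla L_n(\bar\theta)=Q_{\cdot S}\Delta+e,\qquad e=g+E_{\cdot S}\Delta,\qquad
E=\int_0^1\big[\nabla^2L_n\big(\theta^*+t(\bar\theta-\theta^*)\big)-Q\big]\,dt.
\end{equation}
The segment lies in $\cC$, so $\|E_{\cdot S}\|_\infty\le\kappa_\infty\tau/3$ by
(\ref{close}). Since $E_{SS}$ and $Q_{SS}^{-1}$ are symmetric, (\ref{sym}) and
(\ref{Qcond}) give $\|E_{SS}\|_\ell\le\kappa_\ell/3$ and
$\|Q_{SS}^{-1}\|_\ell\le1/(2\kappa_\ell)$ for $\ell=1,2,\infty$.

\medskip
{\it Step 1: The Newton step vanishes.} Define $\theta^+$ by
$\theta^+_S=\bar\theta_S-Q_{SS}^{-1}\xi$ and $\theta^+_{S_2}=0$. By (\ref{expand}), for
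$\ell=1,2,\infty$,
\[
\|\theta^+-\theta^*\|_\ell
=\big\|Q_{SS}^{-1}(g_S+\lambda z+E_{SS}\Delta)\big\|_\ell
\le\frac1{2\kappa_\ell}\Big(\frac{5\kappa_\ell r_\ell}{3}+\frac{\kappa_\ell r_\ell}{3}\Big)
=r_\ell.
\]
Hence $\theta^+\in\cC$, and (\ref{VI}) yields $\xi^TQ_{SS}^{-1}\xi\le0$. As $Q_{SS}$ is
positive definite, $\xi=0$.

\medskip
{\it Step 2: The inactive gradient is small.} From $\tau\le1$ and
$\eps<\tau\lambda/4$ we get
\[
\|e\|_\infty\le\eps+\frac{\kappa_\infty\tau}{3}r_\infty
\le\frac{6\eps}{5}+\frac{\tau\lambda}{5}<\frac{\tau\lambda}{2}.
\]
The equation $\xi=0$ reads $Q_{SS}\Delta=-(\lambda z+e_S)$. Therefore (\ref{expand})
and (\ref{Qcond}) give
\[
\|\nabla_{S_2}L_n(\bar\theta)\|_\infty
=\big\|e_{S_2}-Q_{S_2S}Q_{SS}^{-1}(\lambda z+e_S)\big\|_\infty
\le(1-\tau)\lambda+2\|e\|_\infty<\lambda.
\]

\medskip
{\it Step 3: Every other point is worse.} Let $v\in\R^{p+K}$ be nonzero. Moving from
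$\bar\theta$ to $\bar\theta+v$ changes the penalty by at least
$\lambda z^Tv_S+\lambda\|v_{S_2}\|_1$. Adding Taylor's formula for $L_n$ and using
$\xi=0$, we obtain
\[
L_\lambda(\bar\theta+v)-L_\lambda(\bar\theta)
\ge\big(\lambda-\|\nabla_{S_2}L_n(\bar\theta)\|_\infty\big)\|v_{S_2}\|_1
+\int_0^1(1-t)\,v^T\nabla^2L_n(\bar\theta+tv)\,v\,dt.
\]
The integrand is continuous and nonnegative. If $v_{S_2}\ne0$, the first term is
positive by Step 2. If $v_{S_2}=0$, the integral is positive, because by (\ref{sym}),
(\ref{Qcond}) and (\ref{close}) the integrand at $t=0$ is at least
$(2\kappa_2-\kappa_2/3)\|v\|_2^2$. Thus $\bar\theta\in\cC$ is the unique minimizer of
$L_\lambda$ over $\R^{p+K}$. \qed

\section{Proofs of Section \ref{theory}}

\subsection{Proof of Theorem \ref{T1}}

(i) Let $\lambda$ satisfy (\ref{wide1}), which is implied by (\ref{range1}). Take
$Q=\nabla^2L_n(\theta^*)$, so that (\ref{Qcond}) is Assumptions \ref{A2} and \ref{A3}.
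By (\ref{radius}) we have $r_2\le\rho$. Since $\rho\le A$ and
$M\rho\le\kappa_\infty\tau/3$, Assumption \ref{A1} gives (\ref{close}). By
Lemma \ref{key}, $\hat\theta$ exists, is unique and lies in $\cC$. So it is supported in
$S$, and $\|\hat\theta-\theta^*\|_\ell\le r_\ell$ for $\ell=1,2,\infty$. The
Cauchy--Schwarz inequality adds $\|\hat\theta-\theta^*\|_1\le\sqrt{|S|}\,r_2$. These
inequalities imply all the stated bounds.

(ii) Here $\lambda<5C\eps/(3\tau)<5\kappa_2\rho/(21\sqrt{|S|})$, so (\ref{range1}) holds.
Also $\eps+\lambda<5C\eps/(3\tau)$. Part (i) now gives $\hat\beta_{S_2}=0$ and
$\|\hat\beta-\beta^*\|_\infty<C\eps/(\kappa_\infty\tau)<\beta_{\min}$, so all signs
agree. \qed

\subsection{Proof of Theorem \ref{T2}}

Let $\lambda$ satisfy (\ref{wide2}), which is implied by (\ref{range2}). The bijection
$\theta\mapsto H\theta$ fixes the first $p$ coordinates. We may therefore replace
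$\hat W$ by $\overline W$ in (\ref{farm}) without affecting existence, uniqueness or
the value of $\hat\beta$. This is problem (\ref{obj}), with the convex loss and the
target
\[
L_n(\theta)=\frac1n\sum_{t=1}^n\big[-y_t\overline w_t^T\theta+b(\overline w_t^T\theta)\big],
\qquad
\theta^*=H^{-1}\begin{pmatrix}\beta^*\\ \hat B_0^T\beta^*\end{pmatrix}.
\]
By (\ref{exact}) we have $\overline w_t^T\theta^*=a_t$, and hence
$\|\nabla L_n(\theta^*)\|_\infty=\eps$.

We apply Lemma \ref{key} with the oracle Hessian $Q$, and with $(2\kappa_\ell,2\tau)$ in
place of $(\kappa_\ell,\tau)$. Assumption \ref{A5} is then (\ref{Qcond}), and it forces
$2\tau\le1$. The required lower bound on $\lambda$ is the one in (\ref{wide2}). From
(\ref{radius}) and the upper bound in (\ref{wide2}),
\begin{equation}\label{radius2}
r_\ell\le\frac{3\lambda|S|^{1/\ell}}{8\kappa_\ell}\qquad\text{and}\qquad
Mr_2\le\frac{\kappa_\infty\tau}{3}.
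\end{equation}

It remains to check (\ref{close}). The $(j,k)$ entry of $\nabla^2L_n(\theta)-Q$ is the
average over $t$ of
\[
\big[b''(\overline w_t^T\theta)-b''(a_t)\big]\overline w_{tj}\overline w_{tk}
+b''(a_t)\big[(\overline w_{tj}-w_{tj})\overline w_{tk}
+w_{tj}(\overline w_{tk}-w_{tk})\big].
\]
Assumption \ref{A6} gives $|w_{tj}|\le M_0/2$, $|\overline w_{tj}|\le M_0$ and, by the
Cauchy--Schwarz inequality, $n^{-1}\sum_t|\overline w_{tj}-w_{tj}|\le\delta$. For
$\theta\in\cC$ we also have $|\overline w_t^T\theta-a_t|\le M_0\sqrt{|S|}\,r_2$. Using
Assumption \ref{A4} and summing over $k\in S$, we get
\[
\|\nabla^2_{\cdot S}L_n(\theta)-Q_{\cdot S}\|_\infty
\le|S|\Big(M_0^3M_3\sqrt{|S|}\,r_2+\frac32M_0M_2\delta\Big)
\le Mr_2+\kappa_\infty\tau\le\frac{(2\kappa_\infty)(2\tau)}{3}.
\]
So the lemma applies. The minimizer exists and is unique, $\hat\beta_{S_2}=0$, and
$\|\hat\beta-\beta^*\|_\ell\le r_\ell$. By (\ref{radius2}), the stated error bounds
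follow.

Finally, under the conditions for sign consistency,
$7\eps/\tau<\lambda<C\eps/\tau$ implies (\ref{range2}). Then $\hat\beta_{S_2}=0$ and
$\|\hat\beta-\beta^*\|_\infty<6C\eps/(5\kappa_\infty\tau)<\beta_{\min}$, so all signs
agree. \qed

\end{document}
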